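# A short proof of the convergence criteria for the general fixed-point method for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang's general fixed-point (GFP) method for the linear complementarity problem LCP$(A,q)$ has a Jacobi form and a Gauss–Seidel form, both depending on a positive diagonal matrix $\Omega$. Suppose that $I-|I-\Omega A|$ has a nonnegative inverse. We show, by summing one inequality between successive steps, that the underlying fixed-point equation has exactly one solution and that both forms converge to it from every initial vector. Each of Fang's spectral conditions implies this hypothesis, and so does each of Fang's conditions on $\Omega$ for $H_+$-matrices. The argument needs no solvability theorem for $P$-matrices, no theorem on matrix splittings and no weighted norm.

## 1. Introduction

Let $A=(a_{ij})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The linear complementarity problem LCP$(A,q)$ asks for $z\in\mathbb R^n$ with

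$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathrm T}(Az+q)=0. \tag{1.1}$$

Generalizing a method of Shi, Yang and Huang [1], Fang [2] treats (1.1) through the equation

$$x=(I-\Omega A)x_+-\Omega q, \tag{1.2}$$

where $x_+=\max\{0,x\}$ and $\Omega$ is a positive diagonal matrix. Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular, and put $B=L+U$. The GFP method consists of the two iterations

$$x^{(k+1)}=(I-\Omega A)x^{(k)}_+-\Omega q, \tag{1.3}$$

$$x^{(k+1)}=\Omega Lx^{(k+1)}_++(I-\Omega(D-U))x^{(k)}_+-\Omega q. \tag{1.4}$$

The main convergence result of [2] says that the iterates tend to the unique solution of (1.2), for every $x^{(0)}$, in the following cases.

- For (1.3): $A$ is a $P$-matrix and $\rho(|I-\Omega A|)<1$ [2, Theorem 3.2].
- For (1.4): $A$ is a $P$-matrix and $\rho\big((I-|\Omega L|)^{-1}|I-\Omega(D-U)|\big)<1$ [2, Theorem 3.5].
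- For (1.4): $A$ is an $H_+$-matrix, and either $\Omega\le D^{-1}$, or $\Omega>D^{-1}$ on the diagonal and $2\Omega^{-1}-D-|B|$ is an $M$-matrix [2, Theorem 3.6].

Two lines of proof are known for results of this kind. The first bounds the iteration by the powers of a nonnegative matrix. The vectors $x_+^{(k)}$ follow projected relaxation schemes of the type studied by Mangasarian [3], and Ahn [4] proved their convergence under the above spectral conditions from a recursive inequality between successive iterates. Fang works with the errors $x^{(k)}-x^*$ instead. That proof takes the existence of $x^*$ from the theory of $P$-matrices [5]. For the third case it also uses the fact that $H_+$-matrices are $P$-matrices, and the convergence theorem for $M$-splittings.

The second line constructs a weighted maximum norm in which a sweep is a contraction; see Bertsekas and Tsitsiklis [6] and, for linear systems, Vigna [7]. Even in its shortest form, it must choose the weights, find a contraction constant, carry that constant through the sweep by induction on the coordinates, and apply Banach's theorem. Recently Sengar, Kumar and Deepmala [8, Section 5.2] combined the two lines for $\Omega=\omega D^{-1}$. They also noted that the spectral condition makes the $P$-matrix assumption redundant in that case.

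The proof given here starts from Ahn's inequality, but sums it over $k$ instead of iterating it. After summation, the old and the new coordinates of a sweep are bounded by the same vector, so the distinction between (1.3) and (1.4) disappears. What remains is one linear inequality for the total distance travelled. If $(I-|I-\Omega A|)^{-1}\ge0$, it gives existence and convergence together. In particular, the third case above follows directly from the definition of an $M$-matrix.

Bounding partial sums by a nonnegative inverse is a classical device. We borrow it from the proof of the weak regular splitting theorem in Ortega and Rheinboldt [9, Section 2.4]. The contribution of this paper is to apply it to the nonlinear iterates themselves, which to our knowledge has not been done for these methods. The convergence criteria are not claimed as new. Unique solvability of (1.2) for arbitrary $P$-matrices [2, Theorem 3.1] is neither used nor reproved.

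Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the summation argument and derives the criteria of [2]. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Inequalities, absolute values, maxima and minima of vectors and matrices are taken entrywise, and $\rho$ denotes the spectral radius. Writing $C^{-1}\ge0$ includes the assertion that $C$ is invertible. An *$M$-matrix* is a matrix $C$ with nonpositive off-diagonal entries and $C^{-1}\ge0$. The matrix $A$ is an *$H_+$-matrix* if its diagonal entries are positive and $D-|B|$ is an $M$-matrix. It is a *$P$-matrix* if its principal minors are positive, a property that will play no role below.

Multiplication by a nonnegative matrix preserves inequalities. Since $|s_+-t_+|\le|s-t|$ for real $s,t$, every matrix $H\in\mathbb R^{n\times n}$ satisfies

$$|H(x_+-y_+)|\le|H|\,|x-y|\qquad(x,y\in\mathbb R^n). \tag{2.1}$$

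Of the next two lemmas, the first serves only to translate spectral hypotheses. The second, which is [2, Lemma 2.2], serves only to return from (1.2) to (1.1).

**Lemma 2.1** If $T\ge0$ and $\rho(T)<1$, then $(I-T)^{-1}\ge0$.

*Proof.* We have $T^m\to0$ and $(I-T)(I+T+\dots+T^{m-1})=I-T^m$. Hence $(I-T)^{-1}=\sum_{k\ge0}T^k\ge0$. □

**Lemma 2.2** The solutions of (1.1) are exactly the vectors $x_+$ for which $x$ solves (1.2).

*Proof.* Equation (1.2) says that $Ax_++q=\Omega^{-1}(x_+-x)$. The right side is nonnegative and vanishes wherever $x_+$ is positive, so $x_+$ solves (1.1). Conversely, let $z$ solve (1.1) and put $x=z-\Omega(Az+q)$. The nonnegative vectors $z$ and $\Omega(Az+q)$ have disjoint supports. Thus $x_+=z$, and $x$ solves (1.2). □

## 3. Convergence of the general fixed-point method

Put $G=|I-\Omega A|$. Both iterations have the form

$$x^{(k+1)}=Mx_+^{(k+1)}+Nx_+^{(k)}-\Omega q, \tag{3.1}$$

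with $(M,N)=(0,\,I-\Omega A)$ for (1.3) and $(M,N)=(\Omega L,\,I-\Omega(D-U))$ for (1.4). In each case $M$ is strictly lower triangular, so (3.1) determines $x^{(k+1)}$ one coordinate at a time. Also, $M$ and $N$ have no nonzero position in common, so

$$M+N=I-\Omega A,\qquad |M|+|N|=G. \tag{3.2}$$

**Theorem 3.1** Suppose that $(I-G)^{-1}\ge0$. Then (1.2) has exactly one solution $x^*$, and both (1.3) and (1.4) converge to $x^*$ for every $x^{(0)}\in\mathbb R^n$.

*Proof.* Let $d_k=|x^{(k+1)}-x^{(k)}|$. Subtracting two consecutive instances of (3.1) and using (2.1) gives

$$d_k\le|M|d_k+|N|d_{k-1}\qquad(k\ge1). \tag{3.3}$$

Add these inequalities for $k=1,\dots,m$. With $s_m=d_0+\dots+d_m$, we obtain

$$s_m-d_0\le|M|s_m+|N|s_m=Gs_m,\qquad\text{hence}\qquad s_m\le(I-G)^{-1}d_0. \tag{3.4}$$

The bound does not depend on $m$. Therefore $\sum_k(x^{(k+1)}-x^{(k)})$ converges absolutely, and $x^{(k)}$ has a limit $x^*$. Letting $k\to\infty$ in (3.1) shows that $x^*$ solves (1.2).

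If $y$ also solves (1.2), then $|y-x^*|\le G|y-x^*|$ by (2.1). Thus $(I-G)|y-x^*|\le0$, and multiplication by $(I-G)^{-1}$ gives $y=x^*$. □

By Lemma 2.2, under the same hypothesis $x_+^*$ is the unique solution of LCP$(A,q)$, and $x_+^{(k)}\to x_+^*$.

It remains to check that each criterion of [2] implies $(I-G)^{-1}\ge0$. The next theorem contains [2, Theorems 3.2 and 3.5], without the $P$-matrix assumption. It also contains [2, Corollary 3.1], because $\rho(G)\le\|G\|$ for every matrix norm.

**Theorem 3.2** The conclusion of Theorem 3.1 holds if

$$\rho(|I-\Omega A|)<1\qquad\text{or}\qquad\rho\big((I-|\Omega L|)^{-1}|I-\Omega(D-U)|\big)<1. \tag{3.5}$$

*Proof.* Each condition reads $\rho(T)<1$, where $T=(I-|M|)^{-1}|N|$ for one of the two pairs $(M,N)$. Since $\rho(|M|)=0$, Lemma 2.1 gives $(I-|M|)^{-1}\ge0$. Hence $T\ge0$, and the same lemma gives $(I-T)^{-1}\ge0$. By (3.2), $I-G=(I-|M|)(I-T)$, so $(I-G)^{-1}\ge0$. □

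The next theorem contains [2, Theorem 3.6].

**Theorem 3.3** The conclusion of Theorem 3.1 holds if

$$C=\min\{D,\,2\Omega^{-1}-D\}-|B|$$

is an $M$-matrix. In particular, it holds if $A$ is an $H_+$-matrix and one of the following conditions is satisfied:

(1) $\Omega\le D^{-1}$;

(2) $\Omega\ge D^{-1}$ and $2\Omega^{-1}-D-|B|$ is an $M$-matrix.

*Proof.* Since $1-|1-t|=\min\{t,2-t\}$ for real $t$,

$$I-G=I-|I-\Omega D|-\Omega|B|=\Omega C.$$

Therefore $(I-G)^{-1}=C^{-1}\Omega^{-1}\ge0$. In case (1) we have $C=D-|B|$, and in case (2) we have $C=2\Omega^{-1}-D-|B|$. □

This completes the proof of the three statements in Section 1. We also recover the parameter range and the optimal parameter of [2, Theorem 3.3 and Corollary 3.2].

**Corollary 3.1** Let $A$ be an $H_+$-matrix, let $J=D^{-1}|B|$ and $r=\rho(J)$, and let $\Omega=\omega D^{-1}$ with $\omega>0$. If $\omega<2/(1+r)$, the conclusion of Theorem 3.1 holds. Moreover, $\omega=1$ is the unique minimizer of $\rho(G)$ over $\omega>0$.

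*Proof.* Here $G=|1-\omega|I+\omega J$, so $\rho(G)\le\gamma:=|1-\omega|+\omega r$. For $\omega\le1$, apply Theorem 3.3(1). For $1<\omega<2/(1+r)$ we have $\gamma<1$, and Theorem 3.2 applies.

For the last assertion, take an eigenvector $v$ of $J$ whose eigenvalue has modulus $r$. Then $u=|v|$ is nonzero and $Ju\ge ru$. As $(I-J)^{-1}=(D-|B|)^{-1}D\ge0$, we get $u\le(1-r)(I-J)^{-1}u$, which forces $r<1$. Also $G^ku\ge\gamma^ku$ for all $k$. This excludes $\rho(G)<\gamma$, since then $(G/\gamma)^k$ would tend to zero. Hence

$$\rho(G)=\gamma\ge r+(1-r)|1-\omega|,$$

while $\rho(G)=r$ at $\omega=1$. □

**Remark 3.1** No quantitative information is lost. Under the hypothesis of Theorem 3.1, start the iteration at $x^{(k)}$ and let $m\to\infty$ in (3.4). This gives, for both iterations,

$$|x^{(k)}-x^*|\le(I-G)^{-1}|x^{(k+1)}-x^{(k)}|. \tag{3.6}$$

Subtracting (1.2) from (3.1), applying (2.1) and multiplying by $(I-|M|)^{-1}$ gives the estimate $|x^{(k+1)}-x^*|\le T|x^{(k)}-x^*|$ of [2], with $T=(I-|M|)^{-1}|N|$.

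**Remark 3.2** The hypothesis of Theorem 3.1 is equivalent to each condition in (3.5). One direction was shown in Theorem 3.2. For the other, let $u\ge0$. The vectors $d_k=T^ku$ satisfy (3.3) with equality, so (3.4) gives $T^ku\to0$. As $u\ge0$ is arbitrary, $\rho(T)<1$. This is the classical argument of [9], and it explains why no separate splitting theorem was needed.

**Remark 3.3** The remaining criterion of [2], its Theorem 3.4, concerns (1.3) with $A$ symmetric positive definite, $\Omega=\omega I$ and $0<\omega<2/\lambda_{\max}(A)$. It is of a different kind and is already immediate. Indeed, $\|I-\omega A\|_2=\max_i|1-\omega\lambda_i(A)|<1$, so the right side of (1.2) is a Euclidean contraction and Banach's theorem applies.

## 4. Examples

**Example 4.1** The option pricing problem in [1, 2] has a tridiagonal matrix $A$ with diagonal entries $1+2\mu$ and adjacent entries $-\mu$, where $\mu>0$. For $\Omega=D^{-1}$, the row sums of $G$ are at most $2\mu/(1+2\mu)$. Thus Theorem 3.2 applies, and the Neumann series gives $\|(I-G)^{-1}\|_\infty\le1+2\mu$. By (3.6), both iterations satisfy

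$$\|x^{(k)}-x^*\|_\infty\le(1+2\mu)\,\|x^{(k+1)}-x^{(k)}\|_\infty,$$

with a constant independent of $n$.

**Example 4.2** Theorem 3.3 allows some coordinates to be under-relaxed and others over-relaxed. Take

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\Omega=\begin{pmatrix}1/4&0\\0&3/5\end{pmatrix}.$$

Then $\Omega D=\operatorname{diag}(1/2,\,6/5)$, so neither (1) nor (2) holds. However,

$$C=\begin{pmatrix}2&-1\\-1&4/3\end{pmatrix},\qquad C^{-1}=\frac15\begin{pmatrix}4&3\\3&6\end{pmatrix}\ge0.$$

Hence both iterations converge for every $q$ and every $x^{(0)}$.

## 5. Conclusions

When $(I-|I-\Omega A|)^{-1}\ge0$, the single summation (3.4) shows that the iterates of either form of the GFP method travel a finite total distance. Their limit is the unique solution of (1.2). Fang's spectral criteria reduce to this hypothesis through the Neumann series. Fang's conditions for $H_+$-matrices reduce to it through the identity $I-G=\Omega C$.
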